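# Lower bounds for nonadaptive acceleration of the Peaceman-Rachford splitting method with an unknown Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the $O(1/t)$ rate of the Peaceman-Rachford splitting method can be improved when the objective is the sum of a nonsmooth and a smooth convex function, and the Lipschitz constant $L\ge1$ of the gradient is unknown. All coefficients are fixed in advance, possibly in terms of the number $t$ of iterations. The objective error is measured relative to the squared initial primal-dual distance.

Suppose first that the penalty and proximal parameters are constant and that arbitrary extrapolation is allowed. The best rate with polynomial dependence on $L$ is then $1/(t\log t)$. A rate $t^{-p}$ with $1<p<2$ costs a constant $\exp(\Theta(L^{(p-1)/(2-p)}))$, and the rate $t^{-2}$ cannot hold for all $L$. The upper bounds are attained without a proximal term.

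Suppose next that the two subproblems may be used in any prescribed order with any prescribed parameters. A bound $O(L^q/t^p)$ with $p>0$ is then attainable if and only if $p\le2$ and $q\ge\max\{1,3(p-1)\}$, except that the pair $(p,q)=(2,3)$ is attained only up to a factor $\log^4(2L)$. All lower bounds already hold for the $l_1$-$l_2$ model in two variables.

**Key words:** Peaceman-Rachford splitting method, convex optimization, iteration complexity, lower bound, unknown Lipschitz constant.

## 1 Introduction

The subject of this paper is the model

$$\min_{x\in\mathcal R^n}\ F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $f$ is closed, proper and convex, and $g$ is convex with an $L$-Lipschitz gradient. We assume that $F$ has a minimizer. The standard example is the $l_1$-$l_2$ model

$$\min_{x\in\mathcal R^n}\ \|x\|_1+\tfrac12\|Ax-b\|^2.\tag{1.2}$$

When $L$ is known, FISTA [3] solves (1.1) with an error $O(L/t^2)$ after $t$ iterations. Splitting methods can reach the same rate. This was shown for alternating linearization with skipping steps in [6], and for the Douglas-Rachford method with quadratic $g$ in [14]. Both results take a stepsize $\mu\le1/L$, as does the conjectured extension to general $g$ in [1]. For the unaccelerated Douglas-Rachford method, a best-iterate rate $o(1/t)$ for every stepsize is proved in [5], and a sharp $O(1/t)$ last-iterate bound for $\mu L\le15/7$ is proved in [12].

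Han and Yuan [9] analyzed the Peaceman-Rachford splitting method (PRSM) of [11] for (1.1). With the augmented Lagrangian

$$\mathcal L_\mu(x,y,\lambda)=f(x)+g(y)-\langle\lambda,x-y\rangle+\tfrac1{2\mu}\|x-y\|^2,$$

their scheme is

$$\begin{cases}x^{k+1}=\arg\min_x\mathcal L_\mu(x,y^k,\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-\frac1\mu(x^{k+1}-y^k),\\ y^{k+1}=\arg\min_y\mathcal L_\mu(x^{k+1},y,\lambda^{k+\frac12})+\frac\beta2\|y-y^k\|^2,\\ \lambda^{k+1}=\lambda^{k+\frac12}-\frac1\mu(x^{k+1}-y^{k+1}).\end{cases}\tag{1.3}$$

The case $\beta=0$ is the original PRSM. They introduced $\beta>0$ so that neither $L$ nor a backtracking search would be needed, and they stated an ergodic $O(1/t)$ rate for a primal-dual gap for all $\mu,\beta>0$. This raises the question of how much acceleration is possible under the same requirement.

To state our answers, let $E_t(L)$ be the worst-case objective error after $t$ iterations, divided by the squared initial primal-dual distance. Precise definitions are given in Section 2.

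In Sections 3 and 4 we keep $\mu$ and $\beta$ fixed, normalized so that $\mu=1$. We allow arbitrary prescribed affine combinations of the iterates of (1.3), which covers averaging, relaxation, momentum, anchoring and scheduled restarts. We prove the following for every $\beta\ge0$.

1. If $E_t(L)$ is bounded by a polynomial in $L$, uniformly in $t$, then $E_t(1)=\Omega(1/(t\log t))$.
2. If $E_t(L)\le\Gamma(L)t^{-p}$ with $1<p<2$, then $\log\Gamma(L)=\Omega(L^{(p-1)/(2-p)})$.
3. If $E_t(1)=O(1/t^2)$, then $E_t(L)$ grows exponentially in $t$ for some fixed $L$.

The first two bounds are attained with $\beta=0$. In particular, $E_t(L)=O(L/(t\log t))$ is possible for all $L\ge1$ simultaneously.

In Sections 5 and 6 we allow any prescribed sequence of proximal steps for $f$ and $g$, with varying parameters, together with gradient steps for $g$. We determine all pairs $(p,q)$ for which $E_t(L)=O(L^q/t^p)$ is possible, apart from the single pair $(2,3)$. The bound of FISTA is not among them. Keeping its factor $L$ reduces the best rate to $t^{-4/3}$. Keeping its rate $t^{-2}$ raises the factor to $L^3$, up to logarithms.

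The closest lower bounds we know are those of Arjevani and Shamir [2] for oblivious first-order methods. There $L$ is given, and ignorance of the strong convexity modulus is shown to prevent an accelerated linear rate. We follow their use of prescribed coefficients and the classical reduction to polynomials on quadratic problems. Our argument compares one scheme on two classes of problems: fast progress for $L=1$ forces a polynomial to be large, and a problem with larger $L$ detects this. To our knowledge, the resulting trade-offs are new. They do not apply to methods that estimate $L$ while running.

## 2 Preliminaries

This section defines the error and the two classes of schemes, and introduces the test problems.

Let $\hat x$ minimize $F$, so that $\hat\lambda:=-\nabla g(\hat x)\in\partial f(\hat x)$. For a starting point $(y^0,\lambda^0)$, put

$$R^2:=\|y^0-\hat x\|^2+\|\lambda^0-\hat\lambda\|^2.$$

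For fixed $\mu,\beta>0$, this is equivalent to the squared matrix norm used in [9]. Given a scheme with output $\bar x$, let $E(L)\in[0,\infty]$ be the least constant such that

$$F(\bar x)-F(\hat x)\le E(L)R^2$$

for all dimensions, all problems (1.1) with $L$-Lipschitz $\nabla g$, all minimizers and all starting points. The function $E$ is nondecreasing. We write $E_t$ when one scheme is given for each sufficiently large $t$. Schemes for different $t$ need not be related.

Let $v=(y^k,\lambda^k)$, and denote the result of one iteration of (1.3) by $X(v)=x^{k+1}$, $Y(v)=y^{k+1}$ and $T(v)=(y^{k+1},\lambda^{k+1})$. A choice is called *prescribed* if it depends on neither the problem nor the starting point.

**Definition 2.1.** Fix $\mu>0$ and $\beta\ge0$. An *extrapolated PRSM with $t$ iterations* starts at $v^0=(y^0,\lambda^0)$. For $1\le k<t$, it forms $v^k$ as a prescribed affine combination of $v^0,T(v^0),\dots,T(v^{k-1})$. Its output is a prescribed affine combination of the points $X(v^k)$ and $Y(v^k)$, $0\le k<t$.

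For the second class, write $\operatorname{prox}_{\mu f}=(I+\mu\partial f)^{-1}$, and set $f_0=f-\langle\lambda^0,\cdot\rangle$ and $g_0=g+\langle\lambda^0,\cdot\rangle$.

**Definition 2.2.** A *nonadaptive splitting scheme with $t$ iterations* starts at $u^0=y^0$ and performs finitely many steps of the types

$$u^k=\operatorname{prox}_{\mu_kf_0}(c^k),\qquad u^k=\operatorname{prox}_{\mu_kg_0}(c^k),\qquad u^k=c^k-\mu_k\nabla g_0(c^k).\tag{2.1}$$

At most $t$ steps involve $g_0$. Each $c^k$, and the output, is an affine combination of the preceding points $u^j$. The types, the coefficients and the parameters $\mu_k>0$ are prescribed.

The second class contains the first. Indeed, by induction, each primal variable in (1.3) is an affine combination of the $u^j$, and each $\lambda-\lambda^0$ is a linear combination of the $u^j-y^0$. The two subproblems are then proximal steps for $f_0$ and $g_0$ with parameters $\mu$ and $\mu/(1+\mu\beta)$. The same argument applies when $\mu$ and $\beta$ follow prescribed schedules.

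Our test problems have $n=2$. Let $e_1=(1,0)$, and let $G$ be symmetric and positive definite. We take

$$f=\text{the indicator function of the line }\{x_2=0\},\qquad g(x)=\tfrac12\langle x,Gx\rangle.\tag{2.2}$$

Here $\hat x=\hat\lambda=0$.

**Lemma 2.1.** *On the problem (2.2) with $\|G\|\le L$, every nonadaptive splitting scheme satisfies*

$$\tfrac12G_{11}\bar x_1^2\le E(L)\left(\|y^0\|^2+\|\lambda^0\|^2\right).\tag{2.3}$$

*This remains true if $E(L)$ is defined using only the models (1.2) with a nonsingular $2\times2$ matrix $A$.*

*Proof.* The first assertion follows from $F(x)\ge\frac12G_{11}x_1^2$.

For the second, consider $\tilde f(x)=\|x\|_1$ and $\tilde g(x)=g(x-e_1)-x_1$. Up to a constant, this is (1.2) with $A=G^{1/2}$. Its minimizer and its multiplier both equal $e_1$. Start at $(e_1+\epsilon y^0,e_1+\epsilon\lambda^0)$. Then $\tilde g_0(e_1+\epsilon u)=\epsilon^2g_0(u)+\text{const}$. For fixed $c$ and small $\epsilon>0$, the shrinkage formula gives

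$$\operatorname{prox}_{\mu_k\tilde f_0}(e_1+\epsilon c)=e_1+\epsilon(c_1+\mu_k\lambda_1^0,0)=e_1+\epsilon\operatorname{prox}_{\mu_kf_0}(c).$$

There are finitely many steps, so the output is $e_1+\epsilon\bar x$ for all small $\epsilon$. Its objective error is $\epsilon|\bar x_2|+\epsilon^2g(\bar x)$, which is at least $\frac12\epsilon^2G_{11}\bar x_1^2$ for small $\epsilon$. Dividing by $\epsilon^2$ gives (2.3). □

Our lower bounds use $E$ only through (2.3) and its monotonicity. Hence they all hold for (1.2) in two variables.

We shall also use the standard inequalities

$$\tfrac1{2L}\|\nabla g(u')-\nabla g(u)\|^2\le g(u')-g(u)-\langle\nabla g(u),u'-u\rangle\le\tfrac L2\|u'-u\|^2\tag{2.4}$$

and two forms of Bernstein's inequality. A trigonometric polynomial $Q$ of degree at most $d$ satisfies $\max|Q'|\le d\max|Q|$ on the real line. An algebraic polynomial $h$ of degree at most $k$ satisfies $|h'(0)|\le k\max_{[-1,1]}|h|$.

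## 3 Lower bounds for fixed parameters

We now prove the three lower bounds for Definition 2.1. Replacing $(f,g,\lambda,\beta)$ by $(\mu f,\mu g,\mu\lambda,\mu\beta)$ reduces (1.3) to the case $\mu=1$. This replaces $L$ by $\mu L$ and changes $E$ by factors bounded in terms of $\mu$. We therefore take $\mu=1$ in Sections 3 and 4.

The first step is to associate a polynomial with the scheme. Problems with $L\le1$ control it on an interval, and problems with larger $L$ control it on a complex disc.

**Lemma 3.1.** *Let $\beta\ge0$ and $\rho=1/(8(1+\beta))$. There is a constant $C_1$, depending only on $\beta$, with the following property. For every extrapolated PRSM with $t$ iterations, there is a real polynomial $P$ of degree at most $t$ such that $P(0)=1$ and*

$$\zeta P(\zeta)^2\le10E(1)\qquad(0<\zeta\le\rho),\tag{3.1}$$

$$|P(\zeta)|^2\le\frac{C_1}\delta E\Big(\frac{C_1}\delta\Big)\qquad(0<\delta\le\rho,\ \ |\zeta-\rho-\delta|\le\rho).\tag{3.2}$$

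*Proof.* Put $w=y+\lambda$ and $S=\operatorname{diag}(1,-1)$. On (2.2), the iteration (1.3) reads

$$x^+=(w_1,0),\qquad(G+(1+\beta)I)y^+=Sw+\beta y,\qquad w^+=2y^+-Sw.\tag{3.3}$$

For complex $\zeta$ with $0<|\zeta|<1$, define

$$a_1=\frac\zeta{2-\zeta}+\frac{\beta\zeta}{1-\zeta},\qquad a_2=\frac{2-\zeta}\zeta+\frac{\beta\zeta}{1-\zeta}.$$

Suppose that a complex vector $y=(1,y_2)$ satisfies $Gy=(a_1,a_2y_2)$, and set

$$w=2(1-\zeta)\Big(\frac1{2-\zeta},-\frac{y_2}\zeta\Big).$$

Substitution in (3.3) gives $y^+=(1-\zeta)y$ and $w^+=(1-\zeta)w$. Thus $v=(y,w-y)$ is an eigenvector of $T$ with eigenvalue $1-\zeta$. Moreover, $X(v)_1=w_1$ and $Y(v)_1=(1-\zeta/2)w_1$.

Starting from $v^0=v$, we obtain $v^k=P_k(\zeta)v$, where $P_k$ has degree at most $k$ and $P_k(0)=1$. Hence $\bar x_1=P(\zeta)w_1$ for a real polynomial $P$ of degree at most $t$ with $P(0)=1$. This polynomial depends only on the coefficients of the scheme. Applying (2.3) to the real and imaginary parts of $v$ and adding, we get

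$$G_{11}|w_1|^2|P(\zeta)|^2\le2E(\|G\|)\left(\|y\|^2+\|w-y\|^2\right).\tag{3.4}$$

For $0<\zeta\le\rho$, take $G=a_1I$ and $y_2=0$. Then $\zeta/2\le a_1\le1$ and $2/3\le w_1\le1$, so (3.4) gives (3.1).

Now let $\zeta=\xi+i\eta$ lie in the disc of (3.2), with $\eta>0$. Then

$$\xi\ge\delta,\qquad|\zeta|\le3\rho\le\tfrac38,\qquad|\zeta|^2\le4\rho\xi\le\tfrac\xi2,\qquad\beta|\zeta|^2\le|1-\zeta|^2.$$

Write $\asymp$ for equality up to positive factors bounded above and below in terms of $\beta$. The identities

$$\frac\zeta{2-\zeta}=\frac{2\zeta-|\zeta|^2}{|2-\zeta|^2},\qquad\frac\zeta{1-\zeta}=\frac{\zeta-|\zeta|^2}{|1-\zeta|^2},\qquad\frac{2-\zeta}\zeta=\frac{2\bar\zeta-|\zeta|^2}{|\zeta|^2}$$

show that

$$\operatorname{Re}a_1\asymp\xi,\qquad\operatorname{Im}a_1\asymp\eta,\qquad\operatorname{Re}a_2\asymp\frac\xi{|\zeta|^2},\qquad-\operatorname{Im}a_2\asymp\frac\eta{|\zeta|^2}.$$

Let $s=\operatorname{Im}a_1/\operatorname{Re}a_1$, and define the symmetric matrix $G$ by

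$$G_{11}=(1+s^2)\operatorname{Re}a_1,\qquad G_{22}=\operatorname{Re}a_2-s\operatorname{Im}a_2,\qquad G_{12}=\sqrt{-(1+s^2)\operatorname{Im}a_1\operatorname{Im}a_2}.$$

Its determinant is $(1+s^2)\operatorname{Re}a_1\operatorname{Re}a_2>0$, so it is positive definite.

We have $G_{11}-a_1=(s-i)\operatorname{Im}a_1$ and $G_{22}-a_2=-(s+i)\operatorname{Im}a_2$. The product of these numbers is $G_{12}^2$. Therefore $y_2=(a_1-G_{11})/G_{12}$ gives $Gy=(a_1,a_2y_2)$, and

$$|y_2|^2=-\operatorname{Im}a_1/\operatorname{Im}a_2\asymp|\zeta|^2.$$

It follows that $|w_1|\asymp1$, and that $\|y\|$ and $\|w\|$ are bounded in terms of $\beta$. Finally,

$$G_{11}\asymp|\zeta|^2/\xi\in[\delta,\tfrac12],\qquad G_{22}\asymp1/\xi\le1/\delta,\qquad\|G\|\le G_{11}+G_{22}.$$

Thus (3.4) gives (3.2) for $\eta>0$. Conjugation and continuity extend it to the whole disc. □

Next we show that a polynomial of moderate size near the origin cannot decrease too quickly along the positive axis. A related phenomenon is the Markov inequality of order $n\log n$ for polynomials with restricted coefficients in [4].

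**Lemma 3.2.** *Let $P$ be a real polynomial with $P(0)=1$. Suppose that $|P(\zeta)|\le e^N$ for $|\zeta|\le\delta$, and that $\zeta P(\zeta)^2\le\epsilon$ for $0\le\zeta\le\delta$. Then $\sqrt{\delta/\epsilon}\le4(3N+13)$.*

*Proof.* Let $h(u)=uP(\delta u^2)$. Then $h'(0)=1$ and $|h|\le\sqrt{\epsilon/\delta}$ on $[-1,1]$. By Cauchy's estimate, all coefficients of $h$ have modulus at most $e^N$.

Let $h_k$ be the Taylor polynomial of $h$ of degree $k=\lceil3N\rceil+12$. Then $|h-h_k|\le e^N2^{-k}$ on $[-\frac12,\frac12]$. Bernstein's inequality on this interval yields

$$1=h_k'(0)\le2k\left(\sqrt{\epsilon/\delta}+e^N2^{-k}\right).$$

Since $4k\le2^{k/2}$ and $e^N\le2^{k/2}$, we have $2ke^N2^{-k}\le\frac12$. Hence $\sqrt{\delta/\epsilon}\le4k$. □

Together, the two lemmas relate the errors on the two classes of problems.

**Theorem 3.1.** *Let $\mu=1$ and $\beta\ge0$. There is a constant $C$, depending only on $\beta$, such that every extrapolated PRSM with $t$ iterations satisfies*

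$$\frac1{\sqrt{E(1)}}\le C\Big(\frac t{\sqrt L}+\sqrt L\,\log\big(2+LE(L)\big)\Big)\qquad\text{for all }L\ge C.\tag{3.5}$$

*Proof.* We may assume $E(L)<\infty$. Take $C\ge\max\{1,C_1/\rho\}$ and $\delta=C_1/L\le\rho$. By (3.2), $|P|\le\sqrt{LE(L)}$ on the disc with center $\rho+\delta$ and radius $\rho$. Apply the maximum principle to $P(\zeta)/(\zeta-\rho-\delta)^t$ outside that disc. For $|\zeta|\le\delta$ we obtain

$$|P(\zeta)|\le\sqrt{LE(L)}\,(1+2\delta/\rho)^t\le e^N,\qquad N:=\frac{2t\delta}\rho+\log\big(2+LE(L)\big).$$

Lemma 3.2 with $\epsilon=10E(1)$ now gives (3.5), because $N\ge\log2$. □

**Theorem 3.2.** *Let $\mu=1$ and $\beta\ge0$ be fixed, and let an extrapolated PRSM with $t$ iterations be given for each $t\ge t_0$. Each statement below holds with a constant $c>0$ independent of $t$ and $L$.*

*1). If $E_t(L)\le C_0L^q$ for all $t\ge t_0$ and $L\ge1$, with some constants $C_0$ and $q$, then $E_t(1)\ge c/(t\log t)$ for all large $t$.*

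*2). If $1<p<2$ and $E_t(L)\le\Gamma(L)t^{-p}<\infty$ for all $t\ge t_0$ and $L\ge1$, then $\Gamma(L)\ge\exp(cL^{(p-1)/(2-p)})$ for all large $L$.*

*3). If $E_t(1)=O(1/t^2)$, then there is an $L_0$ such that $E_t(L_0)\ge e^{ct}$ for all large $t$.*

*Proof.* For 1), take $L=t/\log t$ in (3.5). The right-hand side is then $O(\sqrt{t\log t})$.

For 2), inequality (3.5) gives a constant $C_2$ with

$$t^{p/2}\le C_2\Big(t/\sqrt L+\sqrt L\,\log\big(2+L\Gamma(L)\big)\Big).$$

For large $L$, choose $t=\lfloor(L/(4C_2^2))^{1/(2-p)}\rfloor$. Then $C_2t/\sqrt L\le t^{p/2}/2$, and so

$$\log\big(2+L\Gamma(L)\big)\ge\frac{t^{p/2}}{2C_2\sqrt L}.$$

The right-hand side has order $L^{(p-1)/(2-p)}$, which dominates $\log L$.

For 3), we have similarly $t\le C_2\big(t/\sqrt L+\sqrt L\log(2+LE_t(L))\big)$. With $L_0=\max\{C,4C_2^2\}$, this gives $\log(2+L_0E_t(L_0))\ge t/(2C_2\sqrt{L_0})$. □

**Remark 3.1.** Both theorems also hold for the gap $f(\bar x)+g(\bar y)-\langle\hat\lambda,\bar x-\bar y\rangle-F(\hat x)$ estimated in [9], where $\bar y$ is a prescribed affine combination of the $Y(v^k)$. On (2.2), this gap is at least $g(\bar y)$. For the eigenvector in Lemma 3.1, we have $\bar y=\tilde P(\zeta)y$ with $\deg\tilde P\le t$ and $\tilde P(0)=1$. Also $y^*Gy=\operatorname{Re}a_1+|y_2|^2\operatorname{Re}a_2\ge\operatorname{Re}a_1$. Hence $\tilde P$ satisfies (3.1) and (3.2), with $E$ defined by the gap.

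## 4 An extrapolated PRSM and its convergence rates

In this section we attain the first two bounds of Theorem 3.2, with $\mu=1$ and $\beta=0$.

An iteration of (1.3) now depends only on $w=y^k+\lambda^k$. It produces

$$x=\operatorname{prox}_f(w),\qquad y=\operatorname{prox}_g(2x-w),\qquad\lambda=y-2x+w=-\nabla g(y).$$

Put $r(w)=x-y$. The next value of $w$ is $w-2r(w)$. This map is a composition of two reflected resolvents, so it is nonexpansive. Equivalently,

$$\langle r(w)-r(w'),w-w'\rangle\ge\|r(w)-r(w')\|^2.\tag{4.1}$$

At $\hat w=\hat x+\hat\lambda$ we have $x=y=\hat x$ and $r(\hat w)=0$.

We first show that $r$ is an approximate subgradient of the merit function

$$\psi(w):=f(x)+g(y)-\langle\lambda,x-y\rangle+(L+\tfrac12)\|x-y\|^2.$$

It plays the role of the envelope in [14], and it is used only in the analysis.

**Lemma 4.1.** *We have $\psi(w)\ge F(\operatorname{prox}_f(w))$ and $\psi(\hat w)=F(\hat x)$. For all $w$ and $w'$,*

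$$\psi(w')\ge\psi(w)+\langle r(w),w'-w\rangle-2L\|r(w)\|^2.\tag{4.2}$$

*Proof.* The first assertion follows from (2.4), and the second from the definition.

Let $\phi=\psi-(L+\frac12)\|r\|^2$, and mark the quantities belonging to $w'$ by primes. Since $w-x=r+\lambda\in\partial f(x)$, we have

$$f(x')\ge f(x)+\langle r+\lambda,x'-x\rangle,\qquad g(y')\ge g(y)-\langle\lambda,y'-y\rangle+\tfrac1{2L}\|\lambda'-\lambda\|^2.$$

Add these inequalities, and substitute $y=x-r$ and $x=w-r-\lambda$. This gives

$$\begin{aligned}\phi(w')&\ge\phi(w)+\langle r,w'-w\rangle+\langle r,r-r'\rangle-\langle\lambda'-\lambda,r+r'\rangle+\tfrac1{2L}\|\lambda'-\lambda\|^2\\&\ge\phi(w)+\langle r,w'-w\rangle+\tfrac12\|r\|^2-\tfrac12\|r'\|^2-\tfrac L2\|r+r'\|^2.\end{aligned}$$

Using $\|r+r'\|^2\le2\|r\|^2+2\|r'\|^2$, we obtain (4.2). □

The inner loop of our scheme is Halpern's iteration [8]. For $K\ge1$, define $H_K(c)=w_K$ by

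$$w_0=c,\qquad w_{k+1}=\frac{c+(k+1)(w_k-2r(w_k))}{k+2}.$$

The next estimate is known from the analysis of this iteration; see [10]. We include its short proof.

**Lemma 4.2.** *The point $w=H_K(c)$ satisfies*

$$\langle r(w),c-w\rangle\ge K\|r(w)\|^2,\qquad\|w-\hat w\|\le\|c-\hat w\|,\qquad K\|r(w)\|\le\|c-\hat w\|.$$

*Proof.* Write $r_k=r(w_k)$ and $b_k=c-w_k$. Then

$$w_{k+1}-w_k=\frac{b_{k+1}}{k+1}-2r_k=\frac{b_k-2(k+1)r_k}{k+2}.$$

In (4.1), pair $r_{k+1}$ with the first expression and $r_k$ with the second. We get

$$\frac{\langle r_{k+1},b_{k+1}\rangle-(k+1)\|r_{k+1}\|^2}{k+1}\ge\frac{\langle r_k,b_k\rangle-k\|r_k\|^2}{k+2}.$$

Since $b_0=0$, the first assertion follows by induction. The second follows by induction from nonexpansiveness. Adding $\langle r(w),w-\hat w\rangle\ge0$ to the first gives the third. □

The outer loop is an accelerated proximal iteration of the type developed in [7, 13]. Starting from $u^0=w^0=y^0+\lambda^0$, we compute, for $j=1,\dots,m$,

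$$c^j=\frac{(j-1)w^{j-1}+2u^{j-1}}{j+1},\qquad w^j=H_K(c^j),\qquad u^j=u^{j-1}-\frac{jK}2r(w^j).\tag{4.3}$$

The output is $\bar x=\operatorname{prox}_f(w^m)$. The same combinations can be formed in the variable $v$, with $(v-T(v))/2$ in place of $r$. Thus (4.3) is an extrapolated PRSM with $m(K+1)$ iterations.

**Lemma 4.3.** *The scheme (4.3) satisfies*

$$E(L)\le\frac4{m^2K}\quad\text{if }4L\le K,\qquad\qquad E(L)\le\frac{2\cdot9^mL}{K^2}\quad\text{if }4L>K.$$

*Proof.* Let $\alpha_j=jK/2$, $A_j=j(j+1)K/4$, $r^j=r(w^j)$ and $\psi_j=\psi(w^j)-F(\hat x)$. Then $A_j=A_{j-1}+\alpha_j$ and $A_jc^j=A_{j-1}w^{j-1}+\alpha_ju^{j-1}$.

Apply (4.2) at $w^j$ with $w'=w^{j-1}$ and with $w'=\hat w$, using the weights $A_{j-1}$ and $\alpha_j$. With Lemma 4.2, this yields

$$\begin{aligned}A_j\psi_j-A_{j-1}\psi_{j-1}&\le A_j\langle r^j,w^j-c^j\rangle+\alpha_j\langle r^j,u^{j-1}-\hat w\rangle+2LA_j\|r^j\|^2\\&\le\tfrac12\|u^{j-1}-\hat w\|^2-\tfrac12\|u^j-\hat w\|^2+\big(\tfrac12\alpha_j^2-(K-2L)A_j\big)\|r^j\|^2.\end{aligned}$$

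If $4L\le K$, the last coefficient is nonpositive. Summing and using $\|w^0-\hat w\|^2\le2R^2$ gives $\psi_m\le R^2/A_m$. This proves the first bound.

For the second, put $D_j=\|c^j-\hat w\|$, so that $D_1=\|w^0-\hat w\|$. Lemma 4.2 gives

$$(j+2)D_{j+1}\le jD_j+2D_1+\sum_{i=1}^jiD_i.$$

Since $j3^{j-1}+2+j3^j/2\le(j+2)3^j$, induction shows that $D_j\le3^{j-1}D_1$. If $4L>K$, then (4.2) and Lemma 4.2 imply

$$\psi_m\le\langle r^m,w^m-\hat w\rangle+2L\|r^m\|^2\le\Big(\frac1K+\frac{2L}{K^2}\Big)D_m^2\le\frac{12\cdot9^{m-1}L}{K^2}R^2.$$

The second bound follows. □

**Theorem 4.1.** *Let $\mu=1$, $\beta=0$ and $t\ge32$. For the values of $m$ below, run (4.3) with $K=\lfloor t/m\rfloor-1$. At most $t$ iterations are used, and the following bounds hold for all $L\ge1$.*

*1). If $m=\lceil(\log t)/5\rceil$, then, with an absolute constant $C$,*

$$E_t(L)\le C\Big(\frac1{t\log t}+\frac L{t^{3/2}}\Big).$$

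*2). If $1<p<2$ and $m=\lceil t^{p-1}/4\rceil$, then, with $C$ depending only on $p$,*

$$E_t(L)\le\exp\big(CL^{(p-1)/(2-p)}\big)\,t^{-p}.$$

*Proof.* In both cases $m\le t/2$, so $K\ge t/(3m)$. The first bound in Lemma 4.3 is therefore at most $12/(mt)$.

In case 1), we have $9^m\le9t^{0.44}$. The second bound in Lemma 4.3 is then $O(Lt^{-1.56}\log^2t)$, which is $O(Lt^{-3/2})$.

In case 2), the first bound is $O(t^{-p})$, and $K$ has order $t^{2-p}$. If $4L>K$, then $t=O(L^{1/(2-p)})$ and $m=O(L^{(p-1)/(2-p)})$. Hence $t^pE_t(L)\le2t^p9^mL\le\exp(CL^{(p-1)/(2-p)})$. □

**Remark 4.1.** If $L\ge1$ is known, take $K=\lceil4L\rceil$ and $m=\lfloor t/(K+1)\rfloor$. Lemma 4.3 then gives $E_t(L)=O(L/t^2)$ for $t\ge K+1$. Thus the obstruction in Theorem 3.2 disappears when the coefficients may depend on $L$, even though $\mu$ stays fixed.

## 5 Lower bounds for varying parameters

We turn to Definition 2.2. The output is no longer a polynomial in one operator. It is, however, a trigonometric polynomial in the angle between the constraint line of (2.2) and the eigenvectors of $G$.

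**Theorem 5.1.** *Consider a nonadaptive splitting scheme with $t\ge1$ iterations, and put $d=2t+2$. Let $0<\gamma\le1$ satisfy $\gamma\ge16E(1)$. Then*

$$E(L)\ge\frac{L^3}{128\gamma^2d^4(3d+L)^2}\qquad\text{for all }L\ge\max\{2,2\gamma d^2\}.\tag{5.1}$$

*Proof.* Let $n_\theta=(\sin\theta,\cos\theta)$. In (2.2), take

$$G=\gamma I+(L-\gamma)n_\theta n_\theta^T,\qquad y^0=e_1,\qquad\lambda^0=-Ge_1.$$

Write $\kappa(\theta)=G_{11}=\gamma+(L-\gamma)\sin^2\theta$. In terms of the displacement from $e_1$, the three steps (2.1) are

$$c\mapsto(c_1-\mu_k\kappa(\theta),0),\qquad c\mapsto(I+\mu_kG)^{-1}c,\qquad c\mapsto(I-\mu_kG)c.$$

The last two matrices are linear combinations of $I$ and $n_\theta n_\theta^T$, with coefficients independent of $\theta$. The initial displacement is zero. By induction, every displacement is $\kappa(\theta)$ times a vector of trigonometric polynomials, and each step involving $g_0$ raises the maximal degree by at most two. Therefore

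$$Q(\theta):=\bar x_1=1+\kappa(\theta)h(\theta),$$

where $h$ is a real trigonometric polynomial and $Q$ has degree at most $d$.

Define $\tau>0$ by $\sinh^2\tau=\gamma/(L-\gamma)$. Then $\kappa(\pm i\tau)=0$, and hence

$$Q(\pm i\tau)=1,\qquad\tau^2\le2\gamma/L\le1/d^2.\tag{5.2}$$

At $\theta=0$, all second coordinates vanish. The run is then identical to the run for $G=\gamma I$, whose Lipschitz constant is at most one. Thus (2.3) gives $\frac12\gamma Q(0)^2\le2E(1)$, so

$$|Q(0)|\le\tfrac12.\tag{5.3}$$

For real $\theta$, we have $\|\lambda^0\|^2\le L\kappa(\theta)$ and $\kappa(\theta)\ge L\sin^2\theta$. With $\epsilon=\sqrt{2E(L)/L}$, inequality (2.3) yields

$$|Q(\theta)|\le\sqrt{2E(L)\big(1/\kappa(\theta)+L\big)}\le\epsilon\big(1/|\sin\theta|+L\big).$$

Let $M=\max|Q|$ on the real line. By Bernstein's inequality, $|Q|\ge M/2$ on a closed interval of length $1/d$. This interval contains a point with $|\sin\theta|\ge\sin(1/(2d))\ge1/(3d)$. Consequently $M\le2\epsilon(3d+L)$.

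Bernstein's inequality also gives $|Q^{(k)}(0)|\le d^kM$ for all $k$. Expanding at zero and using (5.2) and (5.3), we find

$$\frac12\le\frac{Q(i\tau)+Q(-i\tau)}2-Q(0)\le M(\cosh d\tau-1)\le Md^2\tau^2\le\frac{4\epsilon\gamma d^2(3d+L)}L.$$

Since $E(L)=L\epsilon^2/2$, this is (5.1). □

Call a pair $(p,q)$ with $p>0$ *attainable* if there are constants $C$ and $t_0$, and nonadaptive splitting schemes with $t$ iterations, such that

$$E_t(L)\le CL^qt^{-p}\qquad\text{for all }t\ge t_0\text{ and }L\ge1.$$

**Theorem 5.2.** *Every attainable pair satisfies $p\le2$ and $q\ge\max\{1,3(p-1)\}$.*

*Proof.* For large $t$, apply Theorem 5.1 with $\gamma=16Ct^{-p}$. Fixing $t$ and letting $L\to\infty$ shows that $q\ge1$.

If $p>1$, then $L=t$ is admissible for large $t$. Inequality (5.1) gives $t^{q-p}=\Omega(t^{2p-3})$, so $q\ge3(p-1)$.

If $p>2$, then $L=2$ is admissible for large $t$. Inequality (5.1) would give $t^{-p}=\Omega(t^{2p-6})$, which is false. □

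## 6 A splitting scheme with a frozen multiplier and its convergence rates

We now construct schemes that match Theorem 5.2. They use the two subproblems of PRSM, but hold the multiplier fixed during long accelerated stages. Such stages are familiar from inexact augmented Lagrangian and double-loop smoothing methods; see [15]. In [15] the smoothing parameter decreases from stage to stage. Here it increases, and every stage restarts from $y^0$, so that only the multiplier is carried forward.

A *stage* has an input multiplier $\lambda$, a parameter $\nu>0$ and a length $m$. Set $x^0=z^1=y^0$ and $\tau_1=1$, and let $\tau_{k+1}>1$ solve $\tau_{k+1}^2-\tau_{k+1}=\tau_k^2$. For $k=1,\dots,m$, compute

$$\begin{cases}y^k=\arg\min_y\mathcal L_\nu(z^k,y,\lambda),\\x^k=\arg\min_x\mathcal L_\nu(x,y^k,\lambda),\\z^{k+1}=x^k+\frac{\tau_k-1}{\tau_{k+1}}(x^k-x^{k-1}).\end{cases}\tag{6.1}$$

The stage returns

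$$x^+=x^m,\qquad y^+=\arg\min_y\mathcal L_\nu(x^+,y,\lambda),\qquad\lambda^+=\lambda-\tfrac1\nu(x^+-y^+)=-\nabla g(y^+).$$

It uses $m+1$ proximal steps for $g$. The recursion (6.1) is FISTA for the function $x\mapsto\min_y\mathcal L_\nu(x,y,\lambda)$. The argument of [3], recalled in the appendix, gives

$$\mathcal L_\nu(x^+,y^+,\lambda)\le F(\hat x)+\frac{2R^2}{\nu m^2}.\tag{6.2}$$

The following lemma shows that, up to the error in (6.2), a stage reduces the multiplier error when $\nu L$ is small and never increases it.

**Lemma 6.1.** *If $\Delta\ge\|\lambda-\hat\lambda\|^2+4R^2/(\nu m)^2$, then*

$$\|\lambda^+-\hat\lambda\|^2\le\min\{1,\nu L\}\Delta,\qquad F(x^+)-F(\hat x)\le\nu(1+4\nu L)\Delta.$$

*Proof.* Consider the gap $\mathcal G=f(x^+)+g(y^+)-\langle\hat\lambda,x^+-y^+\rangle-F(\hat x)$. Since $\hat\lambda\in\partial f(\hat x)$, inequality (2.4) gives $\mathcal G\ge\|\lambda^+-\hat\lambda\|^2/(2L)$. From $x^+-y^+=\nu(\lambda-\lambda^+)$ we obtain

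$$\mathcal L_\nu(x^+,y^+,\lambda)-F(\hat x)=\mathcal G+\tfrac\nu2\|\lambda^+-\hat\lambda\|^2-\tfrac\nu2\|\lambda-\hat\lambda\|^2.$$

Thus (6.2) implies $2\mathcal G+\nu\|\lambda^+-\hat\lambda\|^2\le\nu\Delta$, and the first assertion follows.

Using (2.4) once more, we get

$$F(x^+)-F(\hat x)\le\mathcal G+\langle\hat\lambda-\lambda^+,x^+-y^+\rangle+\tfrac L2\|x^+-y^+\|^2\le2\mathcal G+L\|x^+-y^+\|^2.$$

The second assertion follows, because $2\mathcal G\le\nu\Delta$ and $\|\lambda-\lambda^+\|^2\le4\Delta$. □

We now specify the stages. Given $t\ge32$ and $p\in[\frac43,2]$, put $\nu=t^{p-2}$ and $J=\lfloor\log_2(\nu t)\rfloor\ge1$. For $0\le j\le J$, let

$$\nu_j=2^{-j}\nu,\qquad\omega_j=(6+\min\{j,J-j\})^{-2},\qquad m_j=\lceil t\omega_j\rceil.\tag{6.3}$$

Starting with $\lambda^0$, run the stages $(\nu_j,m_j)$ in the order $j=J,J-1,\dots,0$, passing each returned multiplier to the next stage. The output is the point $x^+$ of the last stage.

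The number of steps involving $g$ is at most $2t/5+2(J+1)\le t$. By the argument following Definition 2.2, this is a nonadaptive splitting scheme with $t$ iterations.

**Theorem 6.1.** *For all $t\ge32$ and $L\ge1$, the scheme defined by (6.1) and (6.3) satisfies*

$$E_t(L)\le C\,\frac{L^{3(p-1)}}{t^p}\quad\text{if }\tfrac43\le p<2,\qquad\qquad E_t(L)\le C\,\frac{L^3\log^4(2L)}{t^2}\quad\text{if }p=2,$$

*where $C$ depends only on $p$. Consequently, a pair $(p,q)\ne(2,3)$ with $p>0$ is attainable if and only if $p\le2$ and $q\ge\max\{1,3(p-1)\}$.*

*Proof.* Let $\lambda_{(j)}$ be the input of stage $j$, and put

$$\epsilon_j=\frac{4R^2}{(\nu_jt\omega_j)^2},\qquad\Delta_j=\|\lambda_{(j)}-\hat\lambda\|^2+\epsilon_j.$$

Since $(7/6)^4<2$, we have $2\epsilon_{j-1}\le\epsilon_j\le8\epsilon_{j-1}$. Since $1\le\nu_Jt<2$, we have $\epsilon_J\ge R^2$, and hence $\Delta_J\le2\epsilon_J$. Lemma 6.1 gives

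$$\Delta_{j-1}\le\min\{1,\nu_jL\}\Delta_j+\epsilon_{j-1}.\tag{6.4}$$

Let $i$ be the largest index in $\{1,\dots,J\}$ with $\nu_iL>1/16$, and let $i=0$ if there is none. For $j>i$, inequality (6.4) shows that $\Delta_j\le2\epsilon_j$ implies $\Delta_{j-1}\le2\epsilon_{j-1}$. Hence $\Delta_i\le2\epsilon_i$. Applying (6.4) to the remaining stages, we obtain

$$\Delta_0\le2\epsilon_i+\sum_{j<i}\epsilon_j\le3\epsilon_i.$$

By the second assertion of Lemma 6.1,

$$E_t(L)\le\frac{12\nu(1+4\nu L)}{(\nu_it\omega_i)^2}.\tag{6.5}$$

If $i=0$, then $\nu L\le1/8$, and (6.5) is $O(t^{-p})$.

Suppose that $i\ge1$, and put $\sigma=\nu_it$. Then $\nu L>1/8$, $\sigma\ge2^{J-i}\ge1$ and $1/\sigma<16L/t$. Thus (6.5) is at most

$$144\,L\,t^{2p-4}\,\sigma^{-2}\omega_i^{-2}.$$

For $p<2$, we have $0\le3p-4<2$, and therefore

$$\sigma^{-2}\omega_i^{-2}\le\sigma^{-2}(6+\log_2\sigma)^4\le C\sigma^{-(3p-4)}\le C(16L/t)^{3p-4}.$$

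This gives the first bound.

For $p=2$, we have $2^i<16L$. Hence $\sigma^{-2}\omega_i^{-2}\le(16L/t)^2(10+\log_2L)^4$, which gives the second bound.

The pairs with $p<4/3$ and $q\ge1$ are attained by the scheme for $p=4/3$. The final assertion now follows from Theorem 5.2. □

## 7 Conclusion

We have studied the cost of accelerating PRSM when the Lipschitz constant is neither known nor estimated. With fixed parameters and polynomial dependence on $L$, extrapolation improves the rate $1/t$ by at most a logarithmic factor, and this gain is attained with $\beta=0$. Every faster power of $t$ requires a superpolynomial constant. Freezing the multiplier and varying the penalty parameter reduces this cost to a power of $L$. In that larger class, the optimal exponent for the rate $t^{-p}$, $0<p<2$, is $\max\{1,3(p-1)\}$.

One case is left open. For the rate $t^{-2}$, our lower bound is $L^3$ and our upper bound is $L^3\log^4(2L)$, and we do not know whether the logarithmic factor can be removed. Our matching schemes also use the number of iterations in advance, whereas the lower bounds hold with or without this information.

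## Appendix: Proof of (6.2)

We repeat the argument of [3], because $\hat x$ need not minimize $\Phi(x):=\min_y\mathcal L_\nu(x,y,\lambda)$.

Up to a constant, $\Phi-f$ is the Moreau envelope of $g$ with parameter $\nu$, evaluated at $x-\nu\lambda$. It is convex, and its gradient is $(1/\nu)$-Lipschitz. The first two lines of (6.1) form a proximal gradient step for $\Phi$ with stepsize $\nu$. Hence, by [3, Lemma 2.3],

$$2\nu\big(\Phi(x^k)-\Phi(u)\big)\le\|z^k-u\|^2-\|x^k-u\|^2\qquad\text{for all }u.$$

Put $\Phi_k=\Phi(x^k)-\Phi(\hat x)$, $s^0=y^0$ and $s^k=\tau_kx^k-(\tau_k-1)x^{k-1}$. Then $\tau_kz^k-(\tau_k-1)x^{k-1}=s^{k-1}$. Choose $u=(1-1/\tau_k)x^{k-1}+\hat x/\tau_k$, multiply by $\tau_k^2$, and use the convexity of $\Phi$. This gives

$$2\nu\big(\tau_k^2\Phi_k-\tau_{k-1}^2\Phi_{k-1}\big)\le\|s^{k-1}-\hat x\|^2-\|s^k-\hat x\|^2,$$

where the term with $\Phi_0$ is absent for $k=1$. Summing and using $\tau_m\ge m/2$ yields $\Phi_m\le2R^2/(\nu m^2)$. Since $\Phi(x^m)=\mathcal L_\nu(x^+,y^+,\lambda)$ and $\Phi(\hat x)\le F(\hat x)$, we obtain (6.2). □
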